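\documentclass[letterpaper,12pt,onecolumn,conference]{ieeeconf}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cell}{\mathcal{C}}

\begin{document}

\title{Position Constrained Tracking of Uncertain Robotic Manipulators from Encoder Counts Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats position constrained tracking for revolute manipulators when neither velocities nor positions are measured, and the controller sees only the counts of ideal encoders of fixed resolution. The joints have viscous friction, and the dynamic parameters lie in a known compact set. The arm starts with a velocity of known bound, inside a block of encoder cells that satisfies the constraints. If each error bound exceeds one count and there is no disturbance, a bounded torque respects the bounds and makes the tracking error exactly zero after a finite time. This holds for every reference with bounded velocity and acceleration, and the threshold of one count cannot be lowered in general. For small disturbances of size $D$, and encoders that are fine relative to $D$, we determine the best worst-case asymptotic error under a sufficiently large torque bound, up to constant factors and for every such reference. It is of order $D\delta^2/v^2$ for joints that move at a sufficient speed $v$ past lines of spacing $\delta$. At rest, it is of the order of the distance to the nearest line.
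\end{abstract}

\section{Introduction}

Tracking control of robot manipulators without velocity sensors has been studied for more than thirty years. Among the established designs are model based observers \cite{NT}, filters combined with desired compensation adaptation \cite{Burg}, and global adaptive controllers \cite{Zhang}. Barrier Lyapunov functions \cite{Tee} made it possible to prescribe a bound on each error. Gul, Zergeroglu and Tatlicioglu \cite{Gul} joined these two lines of work. They proposed a semi-global adaptive controller intended to keep each joint error within its bound and drive it to zero using positions only. More recent velocity free designs with prescribed performance use an artificial delay \cite{Paul} or a differentiator \cite{Gke}.

These designs treat the position as a real valued signal. The sensor that remains on the joint, however, is an encoder, which reports an integer. Its quantization is also a main reason why the velocity is not obtained by differentiation. For a fixed quantizer, Delchamps \cite{Del} showed that asymptotic stabilization of an unstable discrete-time linear system is in general impossible. Convergence is recovered if the quantizer can zoom \cite{BL}, which an encoder cannot do. Adaptive designs with quantized states give a residual error that depends on the quantization step \cite{Zhou}. On the other hand, the position is known exactly at the instant when a count changes. This observation underlies the observer of Sur and Paden \cite{Sur} and the level crossing scheme of Kofman and Braslavsky \cite{Kof}, both for known linear systems, and also the time stamping of encoder pulses \cite{Merry}. Identification from threshold sensors is studied in \cite{Wang}. We know of no result that gives zero tracking error under position constraints for an uncertain manipulator with fixed encoders, or that determines the accuracy such encoders permit.

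Here we answer both questions for manipulators with viscous joint friction and ideal encoders. Theorem~\ref{T1} shows that, without disturbances, the objectives of \cite{Gul} can be met from the counts alone as soon as each error bound exceeds one count. No excitation condition is placed on the reference. Theorem~\ref{T2} bounds the attainable accuracy under small disturbances from above and below. The bounds have the same order when the encoder is fine relative to the disturbance. The controller has three parts. A homing routine brings the unknown arm almost to rest at an intersection of encoder lines, using the equivalent control idea of sliding mode theory \cite{Utkin}. Finitely many short experiments, each confined to a small neighborhood of one cell, then determine the parameters. Their analysis follows the pattern of the uniqueness theorem for minimal realizations \cite{Suss}; see \cite{Sontag} for identification by finitely many unquantized experiments. Finally, a desired compensation torque is corrected from the crossing times.

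\section{Robot Dynamic Model and Model Properties}

We consider an arm with $n\ge1$ revolute joints,
\begin{equation}\label{model}
M(q)\ddot q+V_m(q,\dot q)\dot q+G(q)+F_d\dot q=\tau+d ,
\end{equation}
where $M$ is the inertia matrix, $V_m$ the centripetal Coriolis matrix, $G$ the gravity vector, $F_d$ the viscous friction matrix, $\tau$ the control torque, and $d$ a measurable disturbance. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, and $\|d\|_\infty=\operatorname{ess\,sup}_t\|d(t)\|$.

\begin{property}\label{P1}
The functions $M=M^T$ and $G$ are real analytic and $2\pi$-periodic in each joint angle. The triple $(M,G,F_d)$ depends linearly and injectively on a parameter vector $\theta\in\R^\nu$, so the left side of \eqref{model} equals $Y(q,\dot q,\ddot q)\theta$.
\end{property}

Injectivity only means that redundant parameters have been removed.

\begin{property}\label{P2}
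The unknown $\theta$ lies in a known compact set $\Theta$. On $\Theta$ we have $m_1I\le M\le m_2I$ with $m_1>0$, and $F_d$ is diagonal with positive diagonal entries.
\end{property}

\begin{property}\label{P3}
The matrix $V_m$ is formed from the Christoffel symbols of $M$. With $p=M(q)\dot q$, the model is therefore
\begin{equation}\label{ham}
\dot q=M^{-1}p,\qquad \dot p=\tau+d-\phi_\theta(q,p),\qquad
\phi_\theta=G+F_dM^{-1}p+\tfrac12\nabla_q\big(p^TM^{-1}p\big).
\end{equation}
\end{property}

The three terms of $\phi_\theta$ have degrees $0$, $1$ and $2$ in $p$. The kinetic energy has derivative $\dot q^T(\tau+d-G-F_d\dot q)$. Hence bounded inputs cause no finite escape and, uniformly on $\Theta$,
\begin{align}
\|p(t)\|&\le C\Big(\|p(0)\|+\int_0^t(1+\|\tau\|+\|d\|)\Big),\label{en1}\\
\|p(t)\|&\le C\big(1+\|p(0)\|+\|\tau\|_\infty+\|d\|_\infty\big).\label{en2}
\end{align}

\section{Control Objective, Measurements and Design}

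Fix steps $\delta_i>0$ that divide $2\pi$, and integers $N_i\ge1$. The encoder of joint $i$ has the \emph{lines} $\mathcal L_i=(\delta_i/N_i)\mathbb Z$, and it reports the count
\[
y_i(t)=\lfloor N_iq_i(t)/\delta_i\rfloor
\]
in continuous time. The basic case is $N_i=1$. Larger values let us refine the encoder while keeping all constants fixed. A controller is a causal map from counts to torques for which the closed loop has unique solutions.

Suppose that the counts show $q_i$ on different sides of a line $\ell$ at times $s_1<s_2$. Let $s$ be the infimum of the times after $s_1$ at which the side differs from that at $s_1$. Then $s$ is determined by the counts, and $q_i(s)=\ell$. We call $s$ a \emph{crossing time}.

A \emph{box} is a product of compact intervals, possibly single points, with endpoints in $\delta_i\mathbb Z$. A \emph{cell} is a box whose sides have lengths $\delta_i$. For a box $B=\prod_i B_i$ put $W_B(q)=\sum_i\dist(q_i,B_i)$.

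The reference $q_d\in C^2$ is known in advance, and $\dot q_d$, $\ddot q_d$ are bounded. With $e=q_d-q$, the objective is to make $e$ small while
\begin{equation}\label{con}
|e_i(t)|<\Delta_i\qquad(t\ge0,\ i=1,\dots,n).
\end{equation}
An initial state is \emph{admissible} if $\|\dot q(0)\|\le R$ and $q(0)\in B_0$. Here $R$ is known, and $B_0$ is a known box all of whose points satisfy \eqref{con} at $t=0$. The largest such box omits at most one step $\delta_i$ on each side of the constraint set.

The three parts of the controller are described next. Their constants are fixed in Section~\ref{S4}.

\subsection{Homing}

Let $B$ be a box and let $c\in B$ have $c_i\in\delta_i\mathbb Z$. The function
\[
V(q)=\|q-c\|_1+\lambda W_B(q)
\]
is convex, and it is affine on each cell. The counts therefore supply a subgradient $\xi(q)\in\partial V(q)$. Let $\bar\xi$ be the continuous piecewise linear signal with $\bar\xi(0)=0$ and $\bar\xi((j+1)T_s)=\xi(q(jT_s))$, where $T_s$ is a sampling period. On $[0,t_2]$ the routine applies
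\begin{equation}\label{home}
\tau=\dot P,\qquad P=-k\bar\xi,\qquad \dot k=\Lambda k^2 .
\end{equation}
During one further sampling period it applies $\tau=\dot P$ while moving $P$ linearly to its mean value over an interval $[t_1,t_2]$.

\subsection{Calibration}

An \emph{experiment} for a cell $\cell$ is a stored torque signal. It is cut off as soon as the counts have shown the arm outside $\cell$ for a given total time $\sigma$. Each of the finitely many cells modulo $2\pi$ has a finite list of experiments.

Calibration proceeds in rounds. A round begins by selecting a cell $\cell$ that contains the present value of $q_d$. It homes to the lowest vertex of $\cell$, using the smallest box $B$ that contains $\cell$ and the cell of the previous round. In the first round, $B_0$ replaces the previous cell. The round then runs the next experiment on the list of $\cell$. Calibration ends at the time $t_c$ when some list is exhausted. It can be postponed by first running rounds without experiments.

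An \emph{explanation of size $D'$} consists of a parameter $\theta'\in\Theta$, an admissible initial state, and a disturbance with $\|d'\|_\infty\le D'$, which together reproduce the recorded counts under the recorded torque. Let $\mathcal E(D')$ be the closure of the set of pairs ($\theta'$, state at $t_c$) given by such explanations. For $0\le D'\le1$ these compact sets are nested. The estimate $(\hat\theta,\hat x)$ is any common point of those that are nonempty. No knowledge of $\|d\|_\infty$ is used.

\subsection{Tracking}

After $t_c$ the torque is
\begin{equation}\label{tau}
\tau=Y(r,\dot r,\ddot r)\hat\theta,\qquad r=q_d+w .
\end{equation}
At first, $w$ is the cubic that starts $(r,\dot r)$ at the estimated position and velocity and reaches $w=\dot w=0$ at $t_0=t_c+T_1$. After $t_0$ we either keep $w=0$, or run \emph{cycles} with an amplitude parameter $a>0$.

Consider a cycle $[t,t+H]$ and put $h=H/7$. For each joint $i$, select one time in $[t+h,t+2h]$ and one in $[t+4h,t+5h]$ at which $q_{di}$ is within $aH^2$ of a line. For each selected time $s$, with its line $\ell$, choose $\varsigma=\pm1$ such that $\varsigma(q_{di}(s+h)-\ell)\ge0$, and prescribe
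\begin{equation}\label{nodes}
w_i(s)=-5\varsigma aH^2,\qquad w_i(s+h)=5\varsigma aH^2,\qquad \dot w_i(s)=\dot w_i(s+h)=0 .
\end{equation}
Cubic Hermite pieces join the initial data of $w_i$, these four nodes, and the final data $w_i=\dot w_i=0$.

The analysis will show that each pair of nodes forces a crossing. At a crossing time, the value of $\zeta_i=r_i-q_i$ is known exactly. Let $\hat\zeta_i$ be the affine function of time through the two values so obtained. The next cycle starts with
\begin{equation}\label{reset}
w=-\hat\zeta(t+H),\qquad \dot w=-\dot{\hat\zeta}.
\end{equation}
The whole controller changes its torque law only finitely often in bounded time, so closed loop solutions exist and are unique.

\section{Analysis}\label{S4}

Properties~\ref{P1}--\ref{P3} are assumed throughout. Constants may depend on the model class, $\delta_i$, $\Delta_i$, $R$, $B_0$, $q_d(0)$ and the bounds on $\dot q_d,\ddot q_d$. Unless stated otherwise, they do not depend on $N_i$, on $d$, or on $q_d$ in any other way.

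\begin{theorem}\label{T1}
Let $\Delta_i>\delta_i$ for all $i$, and let $d=0$. For every $\theta\in\Theta$ and every admissible initial state, the controller with $w=0$ after $t_0$ has bounded torque, satisfies \eqref{con}, and gives
\[
e(t)=0\qquad\text{for all }t\ge t_0 .
\]
The time $t_0$ is bounded by a constant.

Conversely, let $n=N_1=1$ and $\Delta_1<\delta_1$. There are a set $\Theta$, a box $B_0$ and a constant reference for which no controller achieves both \eqref{con} and $e\to0$ for all $\theta\in\Theta$, even when $d=0$.
\end{theorem}

The accuracy under disturbances is governed by how often the reference comes near a line. For $D>0$, let $\beta(D)$ be the infimum of the numbers $\varepsilon>0$ with the following property:
\begin{equation}\label{rec}
\min_{t\le s\le t+\sqrt{\varepsilon/D}}\dist\big(q_{di}(s),\mathcal L_i\big)\le\varepsilon
\qquad\text{for all $i$ and all large $t$.}
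\end{equation}
The property is preserved when $\varepsilon$ increases, and $\beta(D)\le\max_i\delta_i/(2N_i)$.

\begin{theorem}\label{T2}
Let $\Delta_i>\delta_i$ for all $i$. There are constants $D_0,\kappa\in(0,1]$ and $C,U_0>0$ such that the following statements hold for $0<D\le D_0$.

(a) Let $\beta(D)<\varepsilon\le\kappa D$. The controller can be tuned, using $D$ and $\varepsilon$, so that $\|\tau\|\le U_0$, \eqref{con} holds, and
\[
\limsup_{t\to\infty}|e(t)|\le C\varepsilon
\]
for every $\theta\in\Theta$, every admissible initial state and every $d$ with $\|d\|_\infty\le D$.

(b) For every $U$ there is $c_0>0$, independent of $D$, with the following property. For any controller with $\|\tau\|\le U$, any $\theta\in\Theta$ and any admissible initial state, and for each $\varepsilon<\min\{\beta(D),D\}$, some $d$ with $\|d\|_\infty\le D$ gives
\[
\limsup_{t\to\infty}|e(t)|\ge c_0\varepsilon .
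\]

(c) Suppose that $M$ and $G$ do not depend on $q_i$, as for a base joint with vertical axis. Suppose also that $q_{di}$ stays at distance at least $\rho>0$ from $\mathcal L_i$ on arbitrarily long intervals. Then the lower bound in (b) can be replaced by $\rho/4$, however small $D$ is.
\end{theorem}

Thus, for any torque bound $U\ge U_0$, the best worst-case asymptotic error lies between $c_0\beta(D)$ and $C\beta(D)$ whenever $\beta(D)<\kappa D$. This condition holds for every reference once $\max_i\delta_i/N_i\le\kappa D$.

Part (c) shows that exact tracking of a reference that rests inside a cell cannot in general be robust. For references that keep moving, one controller is both exact and robust.

\begin{corollary}\label{Cor}
Let $\Delta_i>\delta_i$ for all $i$. There are constants $H_0,C>0$ with the following property. Let $0<H\le H_0$, and suppose that on every sufficiently late interval of length $H/2$ the range of each $q_{di}$ has length at least $2\delta_i/N_i$. Then there are $D_1>0$, depending also on $H$ and the $N_i$, and one controller with bounded torque that satisfies \eqref{con} and
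\[
\limsup_{t\to\infty}|e(t)|\le CH^2\|d\|_\infty
\]
for every $\theta\in\Theta$, every admissible initial state and every $d$ with $\|d\|_\infty\le D_1$.
\end{corollary}

The proofs follow the order in which the controller acts. Homing and calibration use only the lines $\delta_i\mathbb Z$, so their constants do not involve the $N_i$.

\subsection{Homing}

\begin{lemma}\label{L1}
Given $B$, $c$ and $R',T,\eta>0$, the homing routine can be tuned to have bounded torque, a fixed duration at most $T$, and the following effect. If $\theta\in\Theta$, $\|d\|_\infty\le1$, $W_B(q(0))\le1$ and $\|p(0)\|\le R'$, then
\[
W_B(q(t))\le W_B(q(0))+\eta
\]
throughout the routine, and $\|q-c\|+\|p\|\le\eta$ at its end.
\end{lemma}

\begin{proof}
Put
\[
\gamma=\frac{m_1}{2m_2},\qquad \lambda=\frac{m_2(\gamma+\sqrt n)}{m_1},\qquad S=\sqrt n\,(1+\lambda).
\]
Then $\|P\|\le kS$. By \eqref{ham}, the vector $b=p-P$ satisfies $\|\dot b\|\le C_0(1+\|p\|^2)$ for a constant $C_0$. Choose
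\[
k(0)\ge\max\{1,R'/\gamma\},\qquad \gamma\Lambda>C_0\big(1+(\gamma+S)^2\big).
\]
Whenever $\|b\|=\gamma k$, we have $\|\dot b\|<\gamma\dot k$. Hence $\|b\|\le\gamma k$ at all times.

The gain $k$ escapes at $t_*=1/(\Lambda k(0))$, and $\int_0^{t_*}k=\infty$. Increase $k(0)$ until $t_*<T$. Define $t_1<t_*$ by
\[
\int_0^{t_1}k=2m_2\max\{V(q):W_B(q)\le1\}.
\]
On compact subintervals of $[0,t_*)$, both $q$ and $b$ have Lipschitz constants that are independent of $T_s$, $\theta$, $d$ and the initial state. Choose $t_2\in(t_1,t_*)$ so that $b$ varies by at most $\eta/2$ on $[t_1,t_2]$. Let $T_s=t_2/j$ with $j\to\infty$.

We claim that, uniformly in $\theta$, $d$ and the initial state,
\begin{equation}\label{claim}
W_B(q(t))\le W_B(q(0))+o(1)\ \text{ on }[0,t_2],\qquad q=c+o(1)\ \text{ on }[t_1,t_2].
\end{equation}
If not, take a violating sequence. Along a subsequence, $\theta$ converges, $q$ and $b$ converge uniformly, and $\bar\xi$ converges weakly. The sets $\partial V(q)$ are convex and upper semicontinuous in $q$. By the convergence theorem for differential inclusions \cite[Sec.~1.4]{AC}, the limit satisfies
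\[
\dot q=M^{-1}(q)(b-k\xi),\qquad \xi\in\partial V(q),\qquad \|b\|\le\gamma k
\]
almost everywhere.

Along a Lipschitz curve, the derivative of a finite convex function equals $\xi^T\dot q$ for every subgradient $\xi$, at almost every time. If $q\ne c$, some component of $\xi$ has modulus at least $1$. Therefore
\[
\dot V\le k\Big(\frac{\gamma\|\xi\|}{m_1}-\frac{\|\xi\|^2}{m_2}\Big)\le-\frac{k}{2m_2}.
\]
It follows that $q=c$ on $[t_1,t_2]$.

Next write $\xi=\xi'+\lambda\xi''$, where $\|\xi'\|\le\sqrt n$ and $\xi''\in\partial W_B(q)$. If $W_B(q)>0$, then $\|\xi''\|\ge1$, and so
\[
\dot W_B\le k\|\xi''\|\Big(\frac{\gamma+\sqrt n}{m_1}-\frac{\lambda\|\xi''\|}{m_2}\Big)\le0 .
\]
The limit thus satisfies \eqref{claim} with no error terms, a contradiction.

Since $\dot q$ is uniformly bounded, \eqref{claim} gives
\[
\int_{t_1}^{t_2}(b+P)=\int_{t_1}^{t_2}M(q)\dot q=M(c)\big(q(t_2)-q(t_1)\big)+o(1)=o(1).
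\]
The mean of $P$ is therefore within $\eta/2+o(1)$ of $-b(t_2)$. During the last sampling period, $q$ and $b$ change by $O(T_s)$. The final momentum $b+P$ has norm at most $\eta/2+o(1)$, and it remains to fix $j$ large.
\end{proof}

\subsection{What the faces of one cell reveal}

Fix a cell $\cell$ with lowest vertex $c$. A \emph{path} is a continuous, piecewise affine function $r$ of time, with values in $\cell$ and $r(0)=c$. A \emph{loop} is a path that ends at $c$. A \emph{contact} is a pair $(i,s)$ with $r_i(s)\in\delta_i\mathbb Z$.

Let an arm with parameter $\theta$ follow a curve $r$, with momentum $p=M_\theta(r)\dot r$. Apply the same torque to an arm with parameter $\theta'$, position $q'$ and momentum $p+\pi$. Without disturbances,
\begin{equation}\label{E}
\dot q'=M_{\theta'}^{-1}(q')(p+\pi),\qquad \dot\pi=\phi_\theta(r,p)-\phi_{\theta'}(q',p+\pi).
\end{equation}
The torque has cancelled, so \eqref{E} makes sense along paths. Its solutions exist along the whole path, because on each affine piece they describe an arm under a bounded torque.

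The linearization of \eqref{E} at $(\theta',q',\pi)=(\theta,r,0)$, in the parameter direction $\vartheta$, is
\begin{equation}\label{Lin}
M\dot\zeta=\pi-(M_\vartheta+\partial_qM\,\zeta)\dot r,\qquad
\dot\pi=-\partial_\theta\phi\,\vartheta-\partial_q\phi\,\zeta-\partial_p\phi\,\pi .
\end{equation}
Here $\zeta$ is the variation of $q'$. The symbols $M_\vartheta$, $G_\vartheta$ and $F_\vartheta$ denote the values at $\vartheta$ of the linear maps in Property~\ref{P1}.

\begin{lemma}\label{L2}
Let $\theta\in\Theta$ and $T>0$.

(a) If $\theta'\in\Theta\setminus\{\theta\}$ and $(q',\pi)(0)=(c,0)$, some loop of duration less than $T$ has a contact with $q_i'(s)\ne r_i(s)$.

(b) If $(\vartheta,\zeta(0),\pi(0))\ne0$, some loop of duration less than $T$ has a contact with $\zeta_i(s)\ne0$.
\end{lemma}

\begin{proof}
(a) Suppose not. If a loop ends by resting at $c$, then $q'=c$ during the rest, and hence $\pi=0$ there.

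Take two paths of duration less than $T/2$ that end at the same point $x$. Continue both by the same quick return to $c$, followed by a short rest. Both solutions of \eqref{E} end at $(c,0)$. By backward uniqueness, they already agreed at $x$. Thus $(q',\pi)=(\psi(r),\alpha(r))$ along all such paths, for some functions $\psi$ and $\alpha$. A short rest at $x$ keeps $q'$ constant, so the first equation of \eqref{E} gives $\alpha(x)=0$. Hence $\pi\equiv0$.

A path can leave an interior point $x$ with any velocity. The second equation of \eqref{E} therefore gives
\[
\phi_\theta(x,p)=\phi_{\theta'}(\psi(x),p)\qquad\text{for all }p .
\]
The terms of degree one in $p$ must agree. Along paths through the interior, this says $F_d\dot r=F_d'\dot q'$.

Integrate this identity along the diagonal of $\cell$. At the opposite vertex every joint is in contact, so $q'=r$ there. As the friction matrices are diagonal, $F_d=F_d'$. Integrating along other segments from $c$ now gives $\psi(x)=x$. The terms of degrees one and zero then show that $M$ and $G$ agree for $\theta$ and $\theta'$ inside $\cell$. By analyticity and Property~\ref{P1}, $\theta=\theta'$, a contradiction.

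(b) Suppose not. A loop that only rests at $c$ shows that $\zeta(0)=\pi(0)=0$. The argument above, applied to \eqref{Lin}, shows that $\zeta$ is a function of $r$ and that $\pi\equiv0$. The right side of the second equation of \eqref{Lin} thus vanishes for every $p$.

Its part of degree one in $p$ is, up to sign, the variation of $F_d\dot q$. Hence $F_\vartheta\dot r+F_d\dot\zeta=0$. Since $\zeta=0$ at both ends of the diagonal, $F_\vartheta=0$, and then $\zeta\equiv0$. The first equation of \eqref{Lin} gives $M_\vartheta=0$ in the cell, and the part of degree zero gives $G_\vartheta=0$ there. So $\vartheta=0$, a contradiction.
\end{proof}

\subsection{Calibration}

\begin{lemma}\label{L3}
Given $\cell$ and $T,\mu>0$, there are a finite list of experiments, each lasting at most $T$, and constants $\eta,D_0,R',C>0$ with the following properties.

(i) Let $\theta\in\Theta$ and $\|d\|_\infty\le1$. If an experiment starts with $(q,p)$ within $\eta$ of $(c,0)$, then $W_\cell(q)$ grows by at most $\mu$ during it, and $\|p\|\le R'$.

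(ii) Let two arms with parameters $\theta,\theta'\in\Theta$ have disturbances bounded by $D\in[0,D_0]$. Suppose that both start every experiment within $\eta$ of $(c,0)$ and produce the same counts. Then $\|\theta-\theta'\|\le CD$, and their states differ by at most $CD$ at the start of some experiment.
\end{lemma}

\begin{proof}
We attach an experiment to each pair $(\theta^0,\theta^1)\in\Theta\times\Theta$.

\emph{Choice of a loop.} If $\theta^0\ne\theta^1$, take a loop and a contact from Lemma~\ref{L2}(a). If $\theta^0=\theta^1$, we construct a loop with contacts $(i_j,s_j)$ for which the linear map
\begin{equation}\label{inj}
(\vartheta,\zeta(0),\pi(0))\longmapsto\big(\zeta_{i_j}(s_j)\big)_j
\end{equation}
is injective. A nonzero element of the kernel evolves into a nonzero triple $(\vartheta,\zeta,\pi)$ at the end of the present loop. By Lemma~\ref{L2}(b), appending a loop and a contact removes this element from the kernel. At most $\nu+2n$ loops are needed, and each can be taken shorter than $T/(\nu+2n)$. In both cases, append a short rest at $c$.

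\emph{Smoothing.} Mollify the loop on a time scale $\epsilon$, and shrink it toward the center of $\cell$ by the factor $1-\epsilon$. Modify it on $[0,\epsilon]$ so that it starts at rest at $c$. Just after each chosen contact, add to the joint concerned a bump of width $\epsilon$ and height $O(\epsilon)$ that carries it strictly across its line and back. The resulting smooth curve $r_\epsilon$ has the following properties:
\begin{itemize}
\item $r_\epsilon\to r$ uniformly and $\dot r_\epsilon\to\dot r$ in $L^1$ as $\epsilon\to0$;
\item the supremum and the total variation of $\dot r_\epsilon$ are bounded independently of $\epsilon$;
\item $r_\epsilon$ lies in the interior of $\cell$ except for a total time $O(\epsilon)$.
\end{itemize}
Consequently, the solutions of \eqref{E} and \eqref{Lin} along $r_\epsilon$ converge uniformly to those along $r$.

\emph{Safety.} The stored torque is $Y(r_\epsilon,\dot r_\epsilon,\ddot r_\epsilon)\theta^0$. Its $L^1$ norm is bounded independently of $\epsilon$. By \eqref{en1}, every arm in $\Theta$ that starts with $\|p\|\le1$ has bounded momentum, and speed at most some $\bar v$ independent of $\epsilon$. Take $\sigma=\mu/(\sqrt n\,\bar v)$. The function $W_\cell$ can grow only while the arm is outside $\cell$, and then at a rate at most $\sqrt n\,\bar v$. This gives (i).

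Now fix $\epsilon$ so small that $r_\epsilon$ is outside the interior of $\cell$ for a total time less than $\sigma$, and so that the following holds. If $\theta^0\ne\theta^1$, the response $q_i'$ of $\theta^1$ avoids the line throughout the bump interval. If $\theta^0=\theta^1$, the map \eqref{inj} stays uniformly injective when each $s_j$ is replaced by any time in its bump interval.

\emph{Discrimination.} Let $(\theta,\theta')$ be near $(\theta^0,\theta^1)$, and let $\eta$ and $D$ be small. The first arm stays uniformly close to $r_\epsilon$. Its experiment is therefore not cut off, and it has a crossing time in each bump interval. A second arm with the same counts receives the same torque and is on the same lines at these times.

If $\theta^0\ne\theta^1$, this is impossible by continuous dependence. If $\theta^0=\theta^1$, let $z$ collect the differences of the parameters and of the initial states. At the crossing times, the differences of the joint positions equal
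\[
Az+o(1)\|z\|+O(D),
\]
where $A$ is the uniformly injective map above and $o(1)$ tends to zero as the neighborhoods shrink. These differences vanish, so $\|z\|\le CD$.

Each experiment thus deals with a neighborhood of one point of the compact set $\Theta\times\Theta$. A finite subcover gives the list and common values of the constants.
\end{proof}

We now tune the rounds, assuming $\Delta_i>\delta_i$. Choose $\mu\in(0,1/2]$ so that $\delta_i+8\mu<\Delta_i$ and every $x\in B_0$ has $|x_i-q_{di}(0)|\le\Delta_i-8\mu$. Choose $T$ so that $|q_d|$ changes by at most $\mu$, in the sense $|q_d(t)-q_d(t')|\le\mu$, whenever $|t-t'|\le2T$. Apply Lemma~\ref{L3} to each cell modulo $2\pi$, and take common constants with $\eta\le\mu/\sqrt n$, $D_0\le1$ and $R'\ge\max\{\eta,m_2R\}$. Then apply Lemma~\ref{L1}, with these $R'$, $T$ and $\eta$, to the finitely many homing tasks that can occur.

Each homing starts with $W_B\le2\mu$, and so keeps $W_B\le3\mu$. Every point of the current box is within $\Delta_i-6\mu$ of $q_{di}(t)$ in coordinate $i$. Hence $|e_i|\le\Delta_i-3\mu$ up to time $t_c$. Once experiments begin, some list is exhausted within a bounded number of rounds.

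Let $\|d\|_\infty\le D_0$. The controller acts on every explanation exactly as it acts on the true arm, so Lemma~\ref{L3}(ii) applies to each explanation of size $\|d\|_\infty$. Gronwall's inequality carries the bound on the states to $t_c$, since the elapsed time, the torque and the velocities are bounded. The estimate belongs to $\mathcal E(\|d\|_\infty)$, and therefore
\begin{equation}\label{est}
\|\hat\theta-\theta\|+\|\hat x-(q,p)(t_c)\|\le C\|d\|_\infty .
\end{equation}

Choose $T_1$ so small that the first cubic satisfies $|w_i|\le|w_i(t_c)|+\mu\le\Delta_i-2\mu$. By \eqref{tau}, \eqref{est} and Gronwall's inequality, $\zeta=r-q$ satisfies
\begin{equation}\label{hand}
|\zeta|,\ |\dot\zeta|\le C_2\|d\|_\infty\qquad\text{on }[t_c,t_0].
\end{equation}
Reduce $D_0$ so that $C_2D_0\le\mu$. Then \eqref{con} holds up to $t_0$, and the torque is bounded by a constant.

\subsection{Proof of Theorem~\ref{T1}}

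If $d=0$, then \eqref{est} gives the exact parameter and the exact state. Under \eqref{tau} the arm follows $r$ exactly, and $r=q_d$ after $t_0$.

For the converse, consider a horizontal link $m\ddot q+f\dot q=\tau$. Let $\Theta$ contain $(m,f)$ and $(m/2,f/2)$. Take $B_0=\{0\}$, zero initial velocity, and $q_d\equiv\rho$ with $0<\rho<\min\{\Delta_1,\delta_1-\Delta_1\}$. The constraint keeps both links in $(-\delta_1,\delta_1)$, where the count depends only on the sign of the position.

Let $q$ be the motion of the heavier link. As long as $|2q|<\delta_1$, the curve $2q$ produces the same counts and solves the closed loop equation of the lighter link. The constraint on the lighter link prevents $|2q|$ from reaching $\delta_1$. Its motion is therefore $2q$ for all time, and $q$ and $2q$ cannot both converge to $\rho$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{T2}(a) and Corollary~\ref{Cor}}

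Subtract \eqref{model} from the same equation evaluated along $r$, and use \eqref{tau} and \eqref{est}. As long as $|\dot w|,|\ddot w|,|\zeta|,|\dot\zeta|\le1$, this gives
\begin{equation}\label{zdd}
|\ddot\zeta|\le L\big(|\zeta|+|\dot\zeta|\big)+C_1\|d\|_\infty
\end{equation}
with constants $L$ and $C_1$. Put $H_0=\min\{1,1/(40L)\}$.

Consider a cycle with $H\le H_0$ and $a\ge8C_1\|d\|_\infty$. Assume that at its start
\begin{equation}\label{ind}
|\zeta|\le aH^2,\qquad|\dot\zeta|\le aH,\qquad|w|\le13aH^2,\qquad|\dot w|\le13aH .
\end{equation}
Consecutive interpolation nodes are at least $H/7$ apart. Hence there is an absolute constant $K\ge3$ such that $|w|\le KaH^2$, $|\dot w|\le KaH$ and $|\ddot w|\le Ka$ on the cycle. Assume also that $Ka\le1$.

As long as $|\zeta|\le3aH^2$ and $|\dot\zeta|\le2aH$, inequality \eqref{zdd} gives
\[
|\ddot\zeta|\le5LaH+a/8\le a/4 .
\]
Integrating from \eqref{ind} shows that neither bound is reached. So both hold on the whole cycle, and
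\begin{equation}\label{ebound}
|e|\le(K+3)aH^2 .
\end{equation}

At the nodes \eqref{nodes} we have
\[
\varsigma(r_i(s)-\ell)\le-4aH^2,\qquad \varsigma(r_i(s+h)-\ell)\ge5aH^2 .
\]
Since $|\zeta_i|\le3aH^2$, the joint is strictly on opposite sides of $\ell$ at $s$ and $s+h$. It therefore has two distinct crossing times in the cycle, and $\zeta_i-\hat\zeta_i$ vanishes at both. By Rolle's theorem its derivative also has a zero. Hence, on the whole cycle,
\begin{equation}\label{rolle}
|\dot\zeta-\dot{\hat\zeta}|\le aH/4,\qquad|\zeta-\hat\zeta|\le aH^2/4 .
\end{equation}

After the reset \eqref{reset}, the new value of $\zeta$ is $\zeta-\hat\zeta$, and the new $w$ satisfies $|w|\le\frac{13}{4}aH^2$ and $|\dot w|\le\frac94aH$. So \eqref{ind} holds again with the same $a$ and any new length in $[H/2,H]$. It also holds with the same $H$ and with $a/4$ in place of $a$.

\emph{Theorem~\ref{T2}(a).} Put
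\[
a=C_3D,\qquad C_3=\max\{1,\,8C_1,\,C_2/H_0^2\},\qquad \kappa=H_0^2/49 .
\]
Reduce $D_0$ so that $Ka\le1$ and $(K+3)aH_0^2<\min_i\Delta_i$. Postpone calibration until the inequality in \eqref{rec} holds at all later times. Use cycles of lengths
\[
H_j=\max\big\{2^{-j}H_0,\ 7\sqrt{\varepsilon/D}\big\},\qquad j=0,1,\dots
\]
The times required for \eqref{nodes} exist, because $H_j/7\ge\sqrt{\varepsilon/D}$ and $\varepsilon\le aH_j^2$. By \eqref{hand}, condition \eqref{ind} holds in the first cycle, and hence in every cycle. Now \eqref{ebound} gives \eqref{con}, and after finitely many cycles it gives $|e|\le49(K+3)C_3\,\varepsilon$. The torque is bounded by a constant because $|\dot w|,|\ddot w|\le1$.

\emph{Corollary~\ref{Cor}.} Postpone calibration until the hypothesis on the range holds. Use cycles of the fixed length $H$ and omit the nodes \eqref{nodes}, so that the controller does not involve $a$.

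In each half cycle, $q_{di}$ is at least half a count below some line at one time and at least half a count above it at another. If $|e_i|$ is less than half a count, each half cycle therefore contains a crossing time in its interior. The preceding estimates then hold with
\[
a_0=\max\{8C_1,C_2/H^2\}\|d\|_\infty,\qquad a_{j+1}=\max\{a_j/4,\ 8C_1\|d\|_\infty\}.
\]
Choose $D_1\le D_0$ so small that $Ka_0\le1$ and $(K+3)a_0H^2<\min_i\delta_i/(2N_i)$. By induction, \eqref{ebound} holds in cycle $j$ with $a=a_j$. This gives \eqref{con} and $\limsup|e|\le8(K+3)C_1H^2\|d\|_\infty$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{T2}(b) and (c)}

By \eqref{en2} and \eqref{model}, $\dot q$ and $\ddot q$ are bounded by a constant depending on $U$. Let $q$ be a motion with $d=0$ on some interval, and add to its $i$th coordinate a smooth function $g$ with $|g|,|\dot g|$ bounded by a constant. The new curve solves \eqref{model} with the same torque and with a disturbance that satisfies
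\begin{equation}\label{mimic}
\|d\|\le C_U\big(|g|+|\dot g|+|\ddot g|\big).
\end{equation}
If the counts are unchanged, the new curve is also a closed loop motion.

(b) Since $\varepsilon<\beta(D)$, there are a joint $i$ and infinitely many disjoint intervals of length $h=\sqrt{\varepsilon/D}\le1$ on which $\dist(q_{di},\mathcal L_i)>\varepsilon$. Set $d=0$ outside these intervals, and define $d$ on them successively. Given the past, consider the continuation with $d=0$ on the next interval.

If $|e_i|\ge c_0\varepsilon$ somewhere in that interval, keep $d=0$. Otherwise, add a bump $g$ of height $2c_0\varepsilon$, obtained by rescaling a fixed smooth bump to the interval. For $c_0\le1/3$ the counts are unchanged. By \eqref{mimic},
\[
\|d\|\le C_U'c_0\varepsilon/h^2=C_U'c_0D,
\]
which is at most $D$ if $c_0\le1/C_U'$. At the top of the bump, $|e_i|\ge c_0\varepsilon$. This level is thus reached in every one of the intervals.

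(c) The term $|g|$ is now absent from \eqref{mimic}. On a sufficiently long interval, a bump of height $\rho/2$ therefore needs a disturbance smaller than $D$. Repeat the construction with this height and with the level $\rho/4$. \hfill$\blacksquare$

\begin{remark}
If only the constraint \eqref{con} is required, half a count is enough. Let $\Delta_i>\delta_i/2$ and $\|d\|_\infty\le1$. Apply Lemma~\ref{L1} repeatedly, with small $T$ and $\eta$. Take for $c$ the point of $\prod_i\delta_i\mathbb Z$ nearest to $q_d(t)$, and for $B$ the smallest box containing $c$ and its predecessor, or $c$ and $B_0$ in the first step. Each such box lies inside the constraint set with a uniform margin, so \eqref{con} holds.
\end{remark}

\section{Examples}

The following examples are analytical; no simulation was carried out. Write $\delta$ for the actual step $\delta_i/N_i$, taken equal for all joints.

If every joint turns at a constant speed $v$, then \eqref{rec} holds exactly when $\delta-2\varepsilon\le v\sqrt{\varepsilon/D}$. Therefore
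\[
\tfrac14\min\{\delta,\ D\delta^2/v^2\}\le\beta(D)\le\min\{\delta/2,\ D\delta^2/v^2\}.
\]
For fine encoders, the optimal error is thus quadratic in the step and far smaller than one count. For a constant reference, $\beta(D)=\max_i\dist(q_{di},\mathcal L_i)$.

The two-link example of \cite{Gul} has a bound of $7^\circ$, initial errors of $2.9^\circ$, and the reference
\[
q_{di}=A_i\sin(t)\big(1-\exp(-0.3t^3)\big),\qquad A_1=0.7,\quad A_2=1.2 .
\]
Consider this task for any two-link arm that satisfies Properties~\ref{P1}--\ref{P3}. An encoder with $52$ counts per revolution has $\delta<7^\circ$, and $B_0=[-\delta,\delta]^2$ contains the initial position. Theorem~\ref{T1} then gives exact constrained tracking when $d=0$.

On every late interval of length $h\le1$, each $q_{di}$ has a range of length at least $0.07h^2$. Corollary~\ref{Cor} therefore applies with $H^2=120\,\delta$ once the encoder is fine enough. For small disturbances it gives an asymptotic error of at most $C\delta\|d\|_\infty$. We do not claim that the torque limit used in \cite{Gul} is respected.

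\section{Conclusions}

For a viscously damped manipulator with parameters in a known compact set, the counts of ideal encoders suffice for exact constrained tracking in the absence of disturbances, provided each bound exceeds one count. Under small disturbances and with sufficiently fine encoders, the attainable accuracy has the order $\beta(D)$, which depends only on $D$ and on how the reference passes the encoder lines.

The results assume exact line positions and exact timing. The homing and calibration constants come from compactness arguments, and the torque needed in these phases may be large. Computing the estimate requires a nonconvex fit. Explicit calibration signals and the effect of line placement errors are left for further work.

\begin{thebibliography}{99}
\bibitem{NT} S. Nicosia and P. Tomei, ``Robot control by using only joint position measurements,'' \emph{IEEE Trans. Autom. Control}, vol. 35, 1990.
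\bibitem{Burg} T. Burg, D. Dawson and P. Vedagarbha, ``A redesigned DCAL controller without velocity measurements: theory and demonstration,'' \emph{Robotica}, vol. 15, 1997.
\bibitem{Zhang} F. Zhang, D. M. Dawson, M. S. de Queiroz and W. E. Dixon, ``Global adaptive output feedback tracking control of robot manipulators,'' \emph{IEEE Trans. Autom. Control}, vol. 45, 2000.
\bibitem{Tee} K. P. Tee, S. S. Ge and E. H. Tay, ``Barrier Lyapunov functions for the control of output-constrained nonlinear systems,'' \emph{Automatica}, vol. 45, 2009.
\bibitem{Gul} S. Gul, E. Zergeroglu and E. Tatlicioglu, ``Position constrained, adaptive control of robotic manipulators without velocity measurements,'' arXiv:2107.03056, 2021.
\bibitem{Paul} C. K. Paul and P. Jagtap, ``Velocity-free funnel control of Euler-Lagrange systems: an artificial-delay approach,'' arXiv:2611.16707, 2026.
\bibitem{Gke} A. K. Gkesoulis, H. E. Psillakis, G. C. Karras, C. P. Bechlioulis and K. P. Valavanis, ``On prescribed performance differentiation and output-feedback tracking control of uncertain Euler-Lagrange systems,'' arXiv:2611.35947, 2026.
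\bibitem{Del} D. F. Delchamps, ``Stabilizing a linear system with quantized state feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 35, 1990.
\bibitem{BL} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 45, 2000.
\bibitem{Zhou} J. Zhou, C. Wen, W. Wang and F. Yang, ``Adaptive backstepping control of nonlinear uncertain systems with quantized states,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{Sur} J. Sur and B. E. Paden, ``State observer for linear time-invariant systems with quantized output,'' \emph{ASME J. Dyn. Syst. Meas. Control}, vol. 120, 1998.
\bibitem{Kof} E. Kofman and J. H. Braslavsky, ``Level crossing sampling in feedback stabilization under data-rate constraints,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2006.
\bibitem{Merry} R. J. E. Merry, M. J. G. van de Molengraft and M. Steinbuch, ``Velocity and acceleration estimation for optical incremental encoders,'' \emph{Mechatronics}, vol. 20, 2010.
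\bibitem{Wang} L. Y. Wang, J.-F. Zhang and G. G. Yin, ``System identification using binary sensors,'' \emph{IEEE Trans. Autom. Control}, vol. 48, 2003.
\bibitem{Utkin} V. I. Utkin, \emph{Sliding Modes in Control and Optimization}. Springer, 1992.
\bibitem{Suss} H. J. Sussmann, ``Existence and uniqueness of minimal realizations of nonlinear systems,'' \emph{Math. Systems Theory}, vol. 10, 1977.
\bibitem{Sontag} E. D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol. 12, 2002.
\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}. Springer, 1984.
\end{thebibliography}

\end{document}
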